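# Discrete-Time LQ Stochastic Nonzero-Sum Difference Games with I.I.D. Noise: Universality of the Cross-Coupled Riccati Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Wu left open when the cross-coupled stochastic Riccati equations (CCREs) of a finite-horizon two-person linear-quadratic (LQ) difference game have a bounded adapted solution. We study this question under their convexity assumption, with i.i.d. scalar noise of mean zero and variance one. For games with deterministic coefficients, we determine exactly which sets of noise laws can be the set on which the CCREs are solvable. They are the feasibility sets of finite systems of polynomial equations and conditional moment relations in bounded adapted unknowns. Random coefficients that are bounded continuous semialgebraic functions of the past noise produce no further sets. Lower bounds follow for games with deterministic rational coefficients. For centered Poisson noise, solvability is $\Sigma^0_2$-complete, even with horizon and dimensions bounded by an absolute constant. For fair $\pm1$ noise it is NEXP-hard. For Gaussian noise it is at least as hard as the existential theory of the real exponential field. The games constructed have singular stage systems, and the results concern closed-loop equilibria valid from every initial time.

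## 1. Introduction

Feedback Nash equilibria of finite-horizon LQ difference games are computed backward in time, by solving one linear system for the gains at each stage; see Başar and Olsder [2]. If the coefficients are deterministic and all these systems are nonsingular, the solution is unique and deterministic, and it depends on the noise only through two moments. Salizzoni, Hall and Kamgarpour [3] study the long-run behavior of such recursions. In continuous time, Sun and Yong [4] characterize closed-loop equilibria by coupled Riccati equations.

For random coefficients, Wu, Li and Meng [5] treat open-loop equilibria, and Meng and Wu [1] treat closed-loop equilibria. The latter obtain the CCREs, whose unknowns are bounded adapted processes. They attribute the difficulty of these equations to the randomness of the coefficients. At the end of their Section 3 they pose general solvability as an open problem.

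Related phenomena are known for other games. Harris, Reny and Robson [6] show that a public random signal can restore the existence of subgame-perfect equilibria. Datta [7] realizes arbitrary real algebraic varieties as sets of totally mixed equilibria of finite games. Ummels and Wojtczak [8] prove undecidability results for equilibria with payoff constraints in infinite-duration multiplayer stochastic games. We know of no earlier universality theorem or computational lower bound for the finite-horizon CCREs.

This paper shows how far a solvability theory for the CCREs can go. It makes three contributions.

(i) **Universality.** Games with deterministic coefficients realize exactly the solvability conditions expressible by polynomial equations and conditional moments (Theorem 3.1). In particular, every game with bounded continuous semialgebraic random coefficients is solvable under the same i.i.d. noise laws as some larger game with deterministic coefficients.

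(ii) **Dependence on the whole noise law.** Any two distinct standardized laws are separated by a game with deterministic coefficients. There are also such games that are solvable under every standardized law, but only by gains that encode a prescribed number of noise values (Theorem 4.1).

(iii) **Lower bounds.** For Poisson noise, neither the solvable nor the unsolvable rational games can be enumerated by an algorithm. For coin-tossing noise, solvability is NEXP-hard, so it is unconditionally outside NP. For Gaussian noise, it encodes the existential theory of the real exponential field (Theorem 4.2).

Section 2 states the problem. Section 3 proves universality, Section 4 derives the lower bounds, and Section 5 concludes. Appendix A proves an algebraic lemma.

## 2. Preliminaries

Let $\mathcal P$ be the set of laws on $\mathbb R$ with mean $0$ and variance $1$. The variables $\omega_0,\omega_1,\dots$ are i.i.d. with law $\mu\in\mathcal P$. Put $\mathcal F_k=\sigma(\omega_0,\dots,\omega_k)$, let $\mathcal F_{-1}$ be trivial, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. A process is *adapted* if its value at time $k$ is $\mathcal F_{k-1}$-measurable. Bounded always means essentially bounded.

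We use the homogeneous game of [1], since the inhomogeneous terms do not enter the CCREs. The state equation is
$$
x_{k+1}=\mathbf A_kx_k+\mathbf B_ku_k+\mathbf C_kv_k,\qquad 0\le k<N,
$$
where $\mathbf A_k=A_k+\omega_kD_k$, $\mathbf B_k=B_k+\omega_kE_k$ and $\mathbf C_k=C_k+\omega_kF_k$. The terminal costs are $x^\top G_Nx$ and $x^\top H_Nx$. The running costs are
$$
x^\top Q_kx+2u^\top L_kx+u^\top R_ku,\qquad x^\top P_kx+2v^\top M_kx+v^\top S_kv .
$$

**Assumption 2.1.** The coefficients are bounded and adapted, and for some $\delta>0$,
$$
G_N,H_N\succeq0,\quad R_k,S_k\succeq\delta I,\quad Q_k\succeq L_k^\top R_k^{-1}L_k,\quad P_k\succeq M_k^\top S_k^{-1}M_k .
$$

Every game below satisfies this assumption. A game is *deterministic* if its coefficients are nonrandom, and *rational* if they are also rational. It is *semialgebraic* if its coefficients at time $k$ are bounded continuous semialgebraic functions of $(\omega_0,\dots,\omega_{k-1})$ that satisfy the inequalities above everywhere.

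For Player 1, define
$$
\begin{aligned}
\Upsilon^1_k&=R_k+\mathbb E_k[\mathbf B_k^\top T^1_{k+1}\mathbf B_k],\\
\Lambda^1_k&=L_k+\mathbb E_k[\mathbf B_k^\top T^1_{k+1}(\mathbf A_k+\mathbf C_k\Pi^2_k)],\\
\Delta^1_k&=Q_k+\mathbb E_k[(\mathbf A_k+\mathbf C_k\Pi^2_k)^\top T^1_{k+1}(\mathbf A_k+\mathbf C_k\Pi^2_k)].
\end{aligned}
$$
Define $\Upsilon^2_k,\Lambda^2_k,\Delta^2_k$ symmetrically. The CCREs of [1] are
$$
T^i_k=\Delta^i_k-\Lambda_k^{i\top}(\Upsilon^i_k)^{-1}\Lambda^i_k,\qquad
\Pi^i_k=-(\Upsilon^i_k)^{-1}\Lambda^i_k,\qquad T^1_N=G_N,\quad T^2_N=H_N. \tag{2.1}
$$
A *solution* is bounded and adapted, with $T^i_k\succeq0$. Then $\Upsilon_k^i\succeq\delta I$, so strong regularity in the sense of [1] is automatic. The *solvability class* of a game is the set of $\mu\in\mathcal P$ under which a solution exists.

**Problem 2.1 (CCRE-$\mu$).** Fix $\mu\in\mathcal P$. Given the list of coefficient matrices of a rational game, decide whether (2.1) has a solution.

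The following standard fact gives the meaning of the CCREs in the game.

**Proposition 2.2.** *Let $\Pi^1,\Pi^2$ be bounded and adapted. Let $x^\top T^i_kx$ be Player $i$'s conditional expected cost from $(k,x)$ under these gains. The following are equivalent.*

*(i) The gains are part of a solution of (2.1). In that case its matrices are these $T^i_k$.*

*(ii) Almost surely, for all $k$ and $x$, each $\Pi^i_kx$ minimizes Player $i$'s running cost plus $\mathbb E_k[x_{k+1}^\top T^i_{k+1}x_{k+1}]$, with the opponent's control held fixed.*

*(iii) The gains form a closed-loop Nash equilibrium from every initial time and state.*

*Proof.* Player 1's objective in (ii) is $x^\top\Delta^1_kx+2u^\top\Lambda^1_kx+u^\top\Upsilon^1_ku$, and Player 2's is analogous. Completing squares backward in time gives (i)$\Leftrightarrow$(ii). Summing the one-step inequalities along a deviation gives (iii). Conversely, (iii) applied to deviations at the initial time alone gives (ii). ∎

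Along a closed-loop trajectory, (2.1) shows that Player 2's adjoint process $\lambda_k=T^2_kx_k$ satisfies
$$
\lambda_k=P_kx_k+M_k^\top v_k+\mathbb E_k[(\mathbf A_k+\mathbf B_k\Pi^1_k)^\top\lambda_{k+1}], \tag{2.2}
$$
$$
0=M_kx_k+S_kv_k+\mathbb E_k[\mathbf C_k^\top\lambda_{k+1}]. \tag{2.3}
$$

**Remark 2.1.** Problem (DSDG-CL) of [1] asks for an equilibrium from time $0$ only. A solution of (2.1) provides one. The converse argument in [1] uses invertibility of the closed-loop transition matrices, which fails in our games. All nonexistence and hardness statements below concern (2.1), or equivalently (iii).

**Definition 2.1.** A *moment system* of length $h$ has real unknowns $z_1,\dots,z_\nu$, each with a *level* $\ell_i\in\{0,\dots,h\}$. It has finitely many constraints of the forms
$$
p(z,\omega_0,\dots,\omega_{h-1})=0,\qquad z_j=\mathbb E_\kappa[z_i\,\omega_\kappa^r],
$$
where $p$ is a real polynomial, $0\le\kappa<h$ and $r\in\{0,1,2\}$. A *solution* consists of bounded $\mathcal F_{\ell_i-1}$-measurable variables $z_i$ that satisfy the constraints almost surely. The *feasibility class* is the set of $\mu\in\mathcal P$ under which a solution exists.

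An inequality $p\ge0$ can be written as $p=\sigma^2(1+|\omega|^2)^{\deg p}$, with a new bounded unknown $\sigma$ of level $h$. Sums of squares express conjunctions of equations, and products express disjunctions.

## 3. Moment Systems and CCREs

The main result is the following.

**Theorem 3.1.** *For $\mathcal C\subseteq\mathcal P$, the following are equivalent.*

*(i) $\mathcal C$ is the solvability class of a deterministic game.*

*(ii) $\mathcal C$ is the solvability class of a semialgebraic game.*

*(iii) $\mathcal C$ is the feasibility class of a moment system.*

*In (iii)$\Rightarrow$(i), the horizon and dimensions are bounded in terms of $h$, the numbers of unknowns and constraints, and the degrees. A system with rational coefficients yields a rational game in polynomial time, when polynomials are given as lists of monomials with unary exponents.*

We first reduce a moment system to equations for Gram matrices. We then build a game that enforces these equations.

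### 3.1 Normal form

Put $\Omega(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix}$. A *normal system* has unknowns with levels as before, and two kinds of constraints.

* **(N1)** $z\in\mathcal K$. Here $\mathcal K$ is contained in the unit ball and is defined by nonconstant polynomial equations of degree at most two.
* **(N2)** For each $b$ in a finite set there are a time $\kappa=\kappa_b<h$ and a symmetric $2\times2$ matrix $W_b(z)$, linear in $z$, with
$$\mathbb E_\kappa\big[(1,\omega_\kappa)\,W_b(z)\,\Omega(\omega_\kappa)\big]=0 .$$

A solution is *nonzero* if $\mathbb E|z|^2>0$.

**Lemma 3.2.** *For every moment system there is a normal system that has a nonzero solution under exactly those laws for which the moment system is feasible.*

*Proof.* For each $\kappa<h$, add unknowns $\alpha_\kappa,\beta_\kappa$ of level $\kappa+1$ and require
$$
\alpha_\kappa^2+\beta_\kappa^2=1,\qquad \mathbb E_\kappa[(\alpha_\kappa-\beta_\kappa\omega_\kappa)^2]=0. \tag{3.1}
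$$
The second condition is expressed through moment relations for new unknowns equal to $\alpha_\kappa^2$, $\alpha_\kappa\beta_\kappa$ and $\beta_\kappa^2$. Conditions (3.1) can always be met, and they force $\beta_\kappa\ne0$ and $\omega_\kappa=\alpha_\kappa/\beta_\kappa$. Substituting and clearing denominators removes the noise from the polynomials. New unknowns of level $h$ for partial products reduce all degrees to at most two.

For each pair $(i,\kappa)$ occurring in a moment relation, add unknowns $\zeta_0,\zeta_1,\zeta_2$ of level $\kappa$. Impose (N2) at time $\kappa$ for the two matrices
$$
\begin{pmatrix}z_i-\zeta_0&0\\0&0\end{pmatrix},\qquad
\begin{pmatrix}-\zeta_2&-\zeta_1\\-\zeta_1&z_i\end{pmatrix}.
$$
This says exactly that $\zeta_r=\mathbb E_\kappa[z_i\omega_\kappa^r]$ for $r=0,1,2$. Each moment relation thus becomes an equation $z_j=\zeta_r$.

Finally, add $t$ of level $0$ and $\sigma$ of level $h$. Homogenize the polynomial equations in the variables $(t,\hat z)$, where $\hat z=tz$. Keep (N2) for $\hat z$, and require
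$$
t^2+|\hat z|^2+\sigma^2=t .
$$
This sphere lies in the unit ball and meets $t=0$ only at the origin. A nonzero solution therefore has a constant $t>0$, and $\hat z/t$ solves the previous system. Conversely, a bounded solution $z$ gives a nonzero solution for every sufficiently small $t>0$. ∎

Fix a normal system with $\nu$ unknowns. In $\mathbb R^d$, reserve one coordinate, with unit vector $e$, and a further pair $y_b=(y_{b,1},y_{b,2})^\top$ for each $b$. Let $W(z)$ be the $d\times d$ matrix with diagonal blocks $W_b(z)$ and zeros elsewhere. A superscript "top" denotes the first $\nu$ rows.

**Lemma 3.3.** *There are $d,m,J\ge1$, a number $\gamma>0$, and constant matrices $\Theta_j,\Xi_j,\Gamma_j$ with the following properties. Consider, for $Z\in\mathbb R^{m\times d}$, the equations*
$$
Z_j^\top Z_j=\Gamma_j,\qquad Z_j:=\Theta_jZ+\Xi_j,\qquad 1\le j\le J. \tag{3.2}
$$
*Every solution satisfies, for some $z\in\mathcal K$,*
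$$
Z^{\rm top}=ze^\top,\qquad Z^\top Z=\gamma I+W(z). \tag{3.3}
$$
*Conversely, there is a continuous map $z\mapsto Z(z)$ on $\mathcal K$ that satisfies (3.2) and (3.3).*

The proof is in Appendix A.

### 3.2 Construction of the game

Choose $\gamma_*>0$ with $\gamma_*I\succeq2\Gamma_j$ for all $j$. Define
$$
\chi_j(y)=y^\top(\gamma_*I-2\Gamma_j)y,\qquad p_{J+1}=0,\qquad p_j=\gamma_*+2p_{j+1},
$$
$$
c=2\gamma+2p_1,\qquad \frac1{\theta-2}=\frac12+\frac1c .
$$

The state is $x=(y,a,s)$, with $y\in\mathbb R^d$. The memory $a$ lies in $\mathbb R^\nu$ up to Guess $0$ below, and in $\mathbb R^m$ afterwards. The last component records the preceding stage: $s_{k+1}=(y_k,a_k,u_k,v_k)$. The exception is an *idle* stage, which has no controls or costs of its own and sets $s_{k+1}=0$.

Costs in square brackets are *deferred*: they are charged one step later, as a state cost or terminal cost on $s$. Components of $(y,a)$ that are not mentioned stay unchanged. The stages occur in the following order.

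1. **Entry**, at time $0$. The controls are $u=(u^\circ,u')$ and $v=(v^\circ,v')$ in $\mathbb R^d\times\mathbb R$. Set $y\leftarrow y+v^\circ-u^\circ+v'e$ and $a\leftarrow0$.
   * Player 1 pays $|u|^2+\big[|u-2v|^2\big]$.
   * Player 2 pays $|v|^2+\big[|v^\circ-2u^\circ|^2+(v'-\theta u')^2\big]$.

   An idle stage follows.

2. **Reading $\kappa$**, at time $k=\kappa+2$, for $\kappa=0,\dots,h$. The controls are $u=(u_i)_{\ell_i=\kappa}$ and $v=(v_b)_{\kappa_b=\kappa}$. For these indices set $a_i\leftarrow u_i$ and $y_b\leftarrow\Omega(\omega_k)\big(y_b+v_b(1,0)^\top\big)$.
   * Player 2 pays $\varphi=2c\sum_{\kappa_b=\kappa}(v_b-y_{b,1})^2$.
   * Player 1 pays $|u|^2+\big[\varphi+|v|^2\big]$.

3. **Audit**, at time $h+3$. Only Player 2 acts, with $v\in\mathbb R^\nu$. Set $a\leftarrow a+v$.
   * Player 2 pays $|v|^2$.
   * Player 1 pays $\big[|v|^2+|a+2v|^2\big]$.

   An idle stage follows.

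4. **Guess $0$.** The controls are $u,v\in\mathbb R^m$. Set $a\leftarrow v$.
   * Player 1 pays $|u|^2+\big[|u-2v|^2+|a-3v^{\rm top}|^2\big]$.
   * Player 2 pays $|v|^2+\big[|v-2u|^2+6|u^{\rm top}|^2\big]$.

The next two items are repeated together for $j=1,\dots,J$.

5. **Probe $j$.** Only Player 2 acts, with $v=(v^\circ,v')\in\mathbb R^d\times\mathbb R^m$. Set $y\leftarrow y+v^\circ$ and $a\leftarrow a+v'$.
   * Player 2 pays $\psi=p_j|y-v^\circ|^2+|v'|^2$.
   * Player 1 pays $\big[\psi+|v|^2\big]$.

   An idle stage follows.

6. **Guess $j$.** The controls $u,v$ have as many entries as $Z_j$ has rows.
   * Player 1 pays $|u|^2+\big[|u-2v|^2+\chi_j(y)+|v-\Theta_ja-\Xi_jy|^2\big]$.
   * Player 2 pays $|v|^2+\big[|v-2u|^2+\chi_j(y)\big]$.

In every cost, $y$ and $a$ are the values before the update. The horizon is $N=h+6+3J$.

Each running cost is a nonnegative quadratic form in the state and the player's own control, and is strictly convex in that control. To make the dimensions constant, add state coordinates that are reset to zero and have no effect. Likewise add control coordinates that cost their square and have no effect. Solutions restrict to the unpadded game and extend from it by zero. The result is a deterministic game satisfying Assumption 2.1.

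At a guess stage each player wants to copy the other, so their common gain is free. Copying is a familiar device in equilibrium reductions; compare the imitation games of McLennan and Tourky [9]. The entry stage forces the two players' later costs to agree, and the difference of those costs will be a sum of squares.

**Lemma 3.4.** *Suppose (2.1) holds at times $1,\dots,N-1$, with its terminal conditions. Define symmetric matrices $\bar T^i$ by $\xi^\top\bar T^i\xi=\mathbb E[x^\top T^i_1x]$ for $x=(\xi,0,0)$, and put $\Psi=\frac12I-\frac1{\theta-2}ee^\top$.*

*(a) If Player 1 does not act at time $k\ge1$, or if $k=N$, then $x^\top T_k^ix$ is the deferred cost on $s$ plus a function of $(y,a)$.*

*(b) At every guess stage, $u=v$ for every state.*

*(c) The solution extends to time $0$ if and only if $\bar T^1=\bar T^2$ and $I+\Psi\bar T^2$ is invertible.*

*Proof.* (a) The component $s$ does not affect the next state, and it enters the costs only through the additive deferred term. Player 2's minimizer is unique, so it does not depend on $s$.

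(b) A guess is followed by a probe or by the terminal time, and $u$ does not move $(y,a)$. By (a), Player 1 minimizes $|u|^2+|u-2v|^2$. This gives $u=v$.

(c) Apply (a) at time $1$. The stationarity conditions at time $0$ are
$$
2(u^\circ-v^\circ)=\bar T^1y_1,\qquad 2(u^\circ-v^\circ)=\bar T^2y_1,\qquad u'=v',\qquad 2v'-\theta u'+e^\top\bar T^2y_1=0 .
$$
They imply $(\bar T^1-\bar T^2)y_1=0$ and $y_0=(I+\Psi\bar T^2)y_1$. If they can be solved for every $y_0$, then $I+\Psi\bar T^2$ is invertible and $\bar T^1=\bar T^2$.

Conversely, put $y_1=(I+\Psi\bar T^2)^{-1}y_0$ and take
$$
v^\circ=0,\qquad u^\circ=\tfrac12\bar T^2y_1,\qquad u'=v'=\frac{e^\top\bar T^2y_1}{\theta-2}.
$$
These controls produce $y_1$ and satisfy the stationarity conditions, which suffice by convexity. ∎

**Example 3.1.** A three-stage version already shows the effect. Take the entry stage without $u',v'$, then an idle stage, then a guess with scalar controls and costs
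$$
u^2+\big[(u-2v)^2+|y|^2\big],\qquad v^2+\big[(v-2u)^2+u^2\big].
$$
At the guess, $u=v=\zeta^\top y$ for an arbitrary bounded $\mathcal F_1$-measurable vector $\zeta$. Hence
$$\bar T^1=I+2\,\mathbb E\zeta\zeta^\top,\qquad \bar T^2=3\,\mathbb E\zeta\zeta^\top .$$
The proof of (c) applies with $\Psi=\frac12I$. So a solution exists exactly when $\mathbb E\zeta\zeta^\top=I_d$ is possible, that is, when $|\operatorname{supp}\mu|^2\ge d$.

For $d=2$, the CCREs are solvable under every $\mu\in\mathcal P$, but never with deterministic gains. For $d=5$, they are solvable for Gaussian noise and unsolvable for coin-tossing noise.

### 3.3 Verification

**Theorem 3.5.** *For every $\mu\in\mathcal P$, the CCREs of the game with stages 1–6 are solvable if and only if the normal system has a nonzero solution.*

*Proof.* Both directions use one identity. Consider a trajectory from $x_1=(\xi,0,0)$ with $u=v$ at all guesses. Let $a^\circ$ be the memory just before the audit, and $w$ the audit control. Let $r=v^{\rm top}$ at Guess $0$, and put $\varepsilon=a^\circ-r$. Expanding gives
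$$
|a^\circ|^2+|a^\circ+2w|^2+|a^\circ+w-3r|^2-6|r|^2=|\varepsilon|^2+|\varepsilon+2w|^2+|\varepsilon+w|^2 .
$$
Player 1's own control costs in the readings add up to $|a^\circ|^2$. Therefore Player 1's total cost minus Player 2's equals
$$
|\varepsilon|^2+|\varepsilon+2w|^2+|\varepsilon+w|^2
+\sum_{\text{readings, probes}}|v|^2
+\sum_{\text{guesses }j\ge1}|v-\Theta_ja-\Xi_jy|^2 . \tag{3.4}
$$

Let $\Phi$ be the invertible matrix that equals $\Omega(\omega_{\kappa_b+2})$ on block $b$ and the identity elsewhere. Put
$$
\mathsf G(z)=cI+2W(z)+6|z|^2ee^\top .
$$

**Necessity.** Suppose the CCREs have a solution. Consider its trajectories from $(\xi,0,0)$ at time $1$. They are square integrable and linear in $\xi$. Write $\lambda_k=(\lambda^y_k,\lambda^a_k,\lambda^s_k)$.

*Step 1: The trajectories.* By Lemma 3.4, (3.4) applies and has expectation zero. So each of its squares vanishes. Player 2's controls at the readings, the audit and the probes are zero, and $y=\Phi\xi$ from the audit on.

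Define a random matrix $Z$, known at Guess $0$, by writing the control there as $v=Z\Phi\xi$. Then
$$
a^\circ=Z^{\rm top}\Phi\xi,\qquad u=v=Z_j\Phi\xi\quad\text{at Guess }j\ge1 . \tag{3.5}
$$

*Step 2: The Gram equations.* Let Probe $j$ occur at time $k$. Player 2 has no deferred cost there and the next stage is idle, so $\lambda^s_{k+1}=0$. Equation (2.3) with $v_k=0$ gives
$$
\mathbb E_k\lambda^y_{k+1}=p_jy,\qquad \mathbb E_k\lambda^a_{k+1}=0 .
$$
Since $(y,a)$ does not move, $\mathbb E_k[x_{k+1}^\top\lambda_{k+1}]=p_j|y|^2$. This is Player 2's conditional cost for the stages after the probe. Including the probe, the cost is $2p_j|y|^2$.

The same holds for $j+1$, with $p_{J+1}=0$. Since $Z_jy$ is known at time $k$, we get
$$
p_j|y|^2=2|Z_jy|^2+\chi_j(y)+2p_{j+1}|y|^2 .
$$
Thus $y^\top(Z_j^\top Z_j-\Gamma_j)y=0$ for all $y=\Phi\xi$, and (3.2) holds almost surely.

Lemma 3.3 now gives (3.3), with $z=Z^{\rm top}e\in\mathcal K$. Taking $\xi=e$ in (3.5) gives $z=a^\circ$. So $z_i$ is a control chosen at time $\ell_i+2$, and it is $\mathcal F_{\ell_i+1}$-measurable.

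*Step 3: The moment relations.* At the audit, $\lambda^s_{h+4}=0$, and (2.3) gives $\mathbb E_{h+3}\lambda^a_{h+4}=0$. By (2.2), $\lambda_{h+3}$ has only a $y$-component.

This property passes backward through the readings. Indeed, if $\lambda_{k+1}$ has only a $y$-component, then $\mathbf B_k^\top\lambda_{k+1}=0$, because $u$ does not move $y$. Moreover, neither the update of $y$ nor Player 2's running cost involves $(a,s)$.

By (3.3) and Step 2, Player 2's conditional cost from the audit on is
$$
2|Zy|^2+6|Z^{\rm top}y|^2+2p_1|y|^2=y^\top\mathsf G(z)y .
$$
Polarizing in $\xi$ and using invertibility of $\Phi$ gives $\lambda^y_{h+3}=\mathsf G(z)\Phi\xi$.

Fix $b$ and let $k=\kappa_b+2$. Later readings neither move nor charge block $b$. By (2.2), block $b$ of $\lambda_{k+1}$ is therefore
$$\mathbb E_{k+1}[cI+2W_b(z)]\,\Omega(\omega_k)\xi_b .$$
Equation (2.3) for $v_b=0$ becomes
$$
2c\,\xi_{b,1}=\mathbb E_k\big[(1,\omega_k)(cI+2W_b(z))\Omega(\omega_k)\big]\xi_b . \tag{3.6}
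$$
We have $\mathbb E[(1,\omega_k)\Omega(\omega_k)]=(2,0)$. Hence (3.6), for all $\xi_b$, is exactly (N2) with time shifted by two.

*Step 4: The solution is nonzero.* Adding Player 2's costs gives
$$
\xi^\top\bar T^2\xi=2c\sum_b\xi_{b,1}^2+\mathbb E[\xi^\top\Phi^\top\mathsf G(z)\Phi\xi]. \tag{3.7}
$$
So $e$ is an eigenvector of $\bar T^2\succeq0$, with eigenvalue $\tau=c+6\,\mathbb E|z|^2$. On $e^\perp$, the matrix $I+\Psi\bar T^2$ equals $I+\frac12\bar T^2$ and is invertible. On $e$, it is multiplication by $1-\tau/c$. Thus
$$
I+\Psi\bar T^2\text{ is invertible}\iff\mathbb E|z|^2>0 . \tag{3.8}
$$
Lemma 3.4(c) gives $\mathbb E|z|^2>0$.

By Fubini's theorem, for almost every fixed value of $(\omega_0,\omega_1)$, the section of $z$ solves the normal system driven by $\omega_2,\omega_3,\dots$. On a set of such values of positive probability, the section is nonzero. This proves necessity.

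**Sufficiency.** Take a nonzero solution $z$, with each $\omega_\kappa$ replaced by $\omega_{\kappa+2}$, and put $Z=Z(z)$. For all states, prescribe:

* $u_i=z_i\,e^\top y$ at the readings;
* $v=0$ at the readings, the audit and the probes;
* $u=v=Zy$ at Guess $0$, and $u=v=Z_jy$ at Guess $j\ge1$.

These gains are bounded and adapted, and they act only on $y$. In particular, Player 2's later costs never depend on $a$. We check Proposition 2.2(ii) backward in time.

At a guess, the players minimize $|u|^2+|u-2v|^2$ and $|v|^2+|v-2u|^2$. Any pair with $u=v$ solves both problems.

After Probe $j$, Player 2's cost is, by induction, $2|Z_jy|^2+\chi_j(y)+2p_{j+1}|y|^2=p_j|y|^2$. At the probe, Player 2 therefore minimizes
$$p_j|y-v^\circ|^2+|v'|^2+p_j|y+v^\circ|^2 .$$
The minimum is $2p_j|y|^2$, attained at $v=0$. At the audit, $v=0$ is again optimal, and the cost from there on is $y^\top\mathsf G(z)y$.

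At a reading, $z_i$ is known and $e^\top y$ will not change. Player 1's cost depends on $u_i$ through
$$2u_i^2+(u_i-3z_ie^\top y)^2,$$
which is minimized at $u_i=z_ie^\top y$. Player 2's cost depends on $v_b$ through the convex function
$$
2c(v_b-y_{b,1})^2+\hat y^\top\mathbb E_k\big[\Omega(\omega_k)^\top(cI+2W_b(z))\Omega(\omega_k)\big]\hat y,\qquad \hat y=y_b+v_b(1,0)^\top .
$$
Its derivative vanishes at $v_b=0$ by (N2), as in (3.6).

So (2.1) holds at all times $k\ge1$. Every square in (3.4) vanishes, so $\bar T^1=\bar T^2$. Formula (3.7) holds, and hence so does (3.8). Lemma 3.4(c) extends the solution to time $0$. ∎

*Proof of Theorem 3.1.* The implication (i)$\Rightarrow$(ii) is immediate.

For (ii)$\Rightarrow$(iii), take as unknowns the entries of the coefficients, of $T^i_k$ and $\Pi^i_k$, and of $\mathbb E_k[T^i_{k+1}\omega_k^r]$ for $r=0,1,2$. The CCREs become the polynomial equations
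$$\Upsilon^i_k\Pi^i_k+\Lambda^i_k=0,\qquad T^i_k=\Delta^i_k+\Lambda_k^{i\top}\Pi^i_k,$$
together with the terminal conditions. These imply $T_k^i\succeq0$ by backward induction. The graph of each coefficient is closed and semialgebraic. It is therefore a finite union of sets defined by finitely many weak polynomial inequalities [10, Theorem 2.7.2]. Such conditions can be expressed as described after Definition 2.1.

Lemma 3.2 and Theorem 3.5 give (iii)$\Rightarrow$(i). Each step adds polynomially many variables, rows or stages, with a bound independent of the values of the coefficients. For rational input, the constants of Appendix A and the numbers $p_j=(2^{J+1-j}-1)\gamma_*$ can be taken rational, of polynomial bit length. ∎

## 4. Lower Bounds for the Solvability of CCREs

We first show that no information about the noise short of its entire law determines solvability for all games.

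**Theorem 4.1.** *(i) For distinct $\mu,\mu'\in\mathcal P$, some rational game has CCREs that are solvable under $\mu$ and unsolvable under $\mu'$.*

*(ii) For each $h\ge1$, some rational game has CCREs that are solvable under every $\mu\in\mathcal P$, while in every solution $\omega_2,\dots,\omega_{h+1}$ are almost surely functions of Player 1's gain matrices.*

*Proof.* (i) The continuous function $q\mapsto\int(1+(t-q)^2)^{-1}\mu(dt)$ is $\pi$ times the density of $\mu$ convolved with the Cauchy law. It determines $\mu$, because the Cauchy characteristic function has no zeros. Choose a rational $q$ at which the values for $\mu$ and $\mu'$ differ, and a rational $q'$ strictly between those values. Apply Theorem 3.1, with the appropriate sign, to
$$
z_1\big(1+(\omega_0-q)^2\big)=1,\qquad z_2=\mathbb E z_1,\qquad \pm(z_2-q')=z_3^2 .
$$

(ii) Apply the proof of Lemma 3.2 to the empty system of length $h$. Before homogenization it has some number $\nu_0$ of unknowns, all bounded by $1$ under every $\mu$. We may therefore add the equation $t=1/(1+\nu_0)$ and keep a nonzero solution under every $\mu$. Take the game of Theorem 3.5.

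On the trajectory with $\xi=e$, all blocks $y_b$ stay zero. So the noise does not enter the state equation, and $z=a^\circ$ is a function of Player 1's gains. By (3.1), each $\omega_{\kappa+2}$ is a ratio of two entries of $z$. ∎

The second main result concerns Problem 2.1. Recall that $\Sigma^0_2$ consists of the sets definable by a condition $\exists\forall$ over a decidable relation on the integers.

**Theorem 4.2.** *(i) Let $\mu$ be the law of $X-1$, where $X$ is Poisson with mean $1$. Then CCRE-$\mu$ is $\Sigma^0_2$-complete, even for games whose horizon and dimensions are at most a suitable absolute constant. In particular, neither the solvable nor the unsolvable instances are recursively enumerable.*

*(ii) If $\mu$ is uniform on $\{-1,1\}$, then CCRE-$\mu$ is NEXP-hard under polynomial-time many-one reductions, and belongs to EXPSPACE.*

*(iii) If $\mu$ is standard Gaussian, then the existential theory of $(\mathbb R,+,\cdot,<,\exp)$ many-one reduces to CCRE-$\mu$.*

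*Proof.* By Theorem 3.1, it suffices to work with rational moment systems.

**(i) Poisson noise.** Let $\mathcal W_n$ be the $n$th recursively enumerable set. By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is one integer polynomial $p$ such that
$$
x_0\in\mathcal W_n\iff\exists x_1,\dots,x_r\in\mathbb N:\ p(n,x_0,\dots,x_r)=0 .
$$
The set $\{n:\mathcal W_n\text{ is finite}\}$ is $\Sigma^0_2$-complete [12].

Put $X_\kappa=\omega_\kappa+1$. Take two unknowns of level $r+1$ and the single equation
$$
(z_1-X_0)\big(z_2\,p(n,X_0,\dots,X_r)-1\big)=0 .
$$
On $\{p\neq0\}$ we can take $z_1=0$ and $z_2=1/p$, which is bounded by $1$. On $\{p=0\}$ the equation says $z_1=X_0$. Every point of $\mathbb N^{r+1}$ has positive probability. Hence a bounded solution exists exactly when $\mathcal W_n$ is finite. Only the coefficients of the system depend on $n$, so the resulting games have bounded horizon and dimensions.

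For the upper bound, fix an integer bound $K$ on the unknowns. Their values at the countably many noise histories form a point of the compact cube $[-K,K]^{\mathbb N}$. Each constraint at each history is the vanishing of a computable continuous function, since the Poisson series have computable tails.

By compactness, the system is infeasible with bound $K$ exactly when some finite sum of squares of these functions has a positive minimum. Such a minimum can be computed to any precision, so this condition is semidecidable. Feasibility for some $K$ is therefore in $\Sigma^0_2$.

**(ii) Coin-tossing noise.** The following problem is NEXP-complete [13]. Given a Boolean formula $\mathcal B$, decide whether some $f:\{0,1\}^s\to\{0,1\}$ makes
$$\mathcal B\big(w,b_1,b_2,b_3,f(b_1),f(b_2),f(b_3)\big)$$
true for all $w\in\{0,1\}^r$ and $b_1,b_2,b_3\in\{0,1\}^s$.

Read $b_1,b_2,b_3,w$, in this order, from the bits $(1+\omega_\kappa)/2$. For $i=1,2,3$, take an unknown $f_i$ of level $is$ with $f_i^2=f_i$. Impose $\mathcal B(w,b_1,b_2,b_3,f_1,f_2,f_3)$ gate by gate.

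It remains to force $f_i=f(b_i)$ for a single function $f$. We store its truth table in one real number, an idea going back to Fischer and Rabin [14]. Introduce unknowns $\epsilon_0=\frac12$ and $\epsilon_{j+1}=\epsilon_j^2$. Using partial products, form
$$
g(b)=\prod_{j=0}^{s-1}\big(1-b^{(j)}+b^{(j)}\epsilon_j\big)=2^{-\sum_j2^jb^{(j)}}
$$
for $b=b_1,b_2,b_3$. With one more unknown $\sigma$ of level $0$, require
$$
\sigma=\mathbb E_{(i-1)s}[f_i\,g(b_i)],\qquad i=1,2,3 .
$$
Distinct subsets of $\{2^{-n}:0\le n<2^s\}$ have distinct sums. So these relations say exactly that the map $b_i\mapsto f_i$ is the same for all $i$ and all earlier bits. The system has polynomial size and bounded degree, which proves hardness.

For the upper bound, write (2.1) at every node of the binary tree. This gives an existential sentence over the reals of exponential length. Such sentences are decidable in space polynomial in their length [15].

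**(iii) Gaussian noise.** With extra variables, an existential sentence becomes a finite system of polynomial equations and equations $\eta=\exp x$. Give all these variables level $0$.

For an unknown $\tau$ of level $0$, add $\zeta$ of level $1$ with
$$\zeta^2=\zeta,\qquad(2\zeta-1)(\omega_0-\tau)\ge0 .$$
This forces $\zeta=\mathbf 1_{\{\omega_0>\tau\}}$ almost surely. A moment relation then supplies the value
$$\mathbb E[\zeta\omega_0]=\phi(\tau):=(2\pi)^{-1/2}\exp(-\tau^2/2).$$
Finally, $\eta=\exp x$ holds exactly when some $\sigma,\tau$ satisfy $2x=\sigma^2-\tau^2$ and $\eta\,\phi(\sigma)=\phi(\tau)$. ∎

**Remark 4.1.**

(i) The existence of a *deterministic* solution of a rational game is an existential sentence over the reals of polynomial length. It does not depend on $\mu$, and it is decidable in PSPACE [15]. The undecidability in Theorem 4.2 therefore comes from admitting adapted gains, as [1] does.

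(ii) By the nondeterministic time hierarchy theorem, CCRE-$\mu$ for coin-tossing noise is not in NP. No unproved hypothesis is needed.

(iii) Macintyre and Wilkie [16] proved the real exponential field decidable assuming Schanuel's conjecture. To our knowledge, no unconditional algorithm is known for its existential theory. We do not prove that the Gaussian problem is undecidable.

## 5. Conclusion

Under the convexity assumption of [1] and with i.i.d. noise, the solvability conditions of the CCREs of deterministic games are exactly those of moment systems. Bounded continuous semialgebraic random coefficients add no further conditions. The general solvability problem of [1] has no algorithmic solution, already for Poisson noise, rational coefficients and bounded size.

The construction uses singular stage systems, and for deterministic coefficients this is unavoidable. It therefore leaves room for sufficient conditions that guarantee nonsingularity. Decidability for Gaussian noise and the exact complexity for coin-tossing noise are not settled here.

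## Appendix A. Proof of Lemma 3.3

*Step 1: A factorization.* Let $d_0$ be the number of reserved coordinates. In this step, regard $e$ and $W(z)$ as having size $d_0$. Choose an integer $\gamma_0>0$ such that
$$\gamma_0I+W(z)-|z|^2ee^\top\succeq0\qquad\text{for }|z|\le1 .$$
Call $Y\in\mathbb R^{(\nu+d_0)\times d_0}$ *admissible* if, for some $z\in\mathcal K$,
$$
Y^{\rm top}=ze^\top,\qquad Y^\top Y=\gamma_0I+W(z).
$$
Admissibility is a system of equations of degree at most two in the entries of $Y$. Each $z\in\mathcal K$ has an admissible $Y$: take as its last $d_0$ rows the positive semidefinite square root of $\gamma_0I+W(z)-|z|^2ee^\top$. Choose an integer $\rho\ge1$ bounding the Frobenius norm of all admissible $Y$.

*Step 2: Linearization.* Given an admissible $Y$, complete $\big(\frac12,\operatorname{vec}Y/(2\rho)\big)$ to a unit vector $\eta\in\mathbb R^q$ by one nonnegative entry. Put $U=I-2\eta\eta^\top$. Then
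$$
U^\top U=I,\qquad U=U^\top,\qquad \operatorname{tr}U=q-2,\qquad U_{11}=\tfrac12 .
$$
Conversely, these conditions force $U=I-2\eta\eta^\top$ for a unit vector $\eta$ with $\eta_1=\frac12$. For $i,j>1$,
$$\eta_i=-U_{1i},\qquad \eta_i\eta_j=\tfrac12(\delta_{ij}-U_{ij}).$$
So the entries of $Y$ and their pairwise products are affine functions of $U$. Thus $Y$ is admissible exactly when some $U$ satisfies $U^\top U=I$ together with a list of affine equations in the entries of $(Y,U)$.

*Step 3: Equations of rank one.* Let $\mathbf r$ be a row vector listing the entries of $Y$ and $U$. Form the rectangular block diagonal matrix $Z^\circ=\operatorname{diag}(Y,U,\mathbf r)$, and let $d$ be its number of columns.

Apart from $U^\top U=I$, every requirement on $Z^\circ$ can be written as $f^\top Z^\circ g=t$, with constant vectors $f$ and $g\ne0$ and a constant $t$:

* An entry outside the diagonal blocks is zero.
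* Entry $(i,j)$ equals its copy in column $j'$ of the last row. Given the zero entries, this is $(e_i+e_{\rm last})^\top Z^\circ(e_j-e_{j'})=0$.
* An affine equation from Step 2 holds for the copies in the last row.

Given the zero entries, $U^\top U=I$ says that the rows containing $U$ have Gram matrix $\operatorname{diag}(0,I,0)$. This has the form (3.2).

*Step 4: Gram equations.* For each requirement $f^\top Z^\circ g=t$, put
$$\varrho=f^\top Z^\circ-t\,g^\top/|g|^2 .$$
The requirement says $\varrho g=0$. Append $d$ new unknown rows $V$ to $Z^\circ$, and impose
$$
\varrho^\top\varrho+V^\top V=\gamma_1\big(I-gg^\top/|g|^2\big).
$$
Here $\gamma_1$ bounds $|\varrho|^2$ over all $Z^\circ$ that meet the requirements. This equation has the form (3.2), and it implies $\varrho g=0$. Conversely, if $Z^\circ$ meets the requirements, a positive semidefinite square root supplies $V$.

Finally, append $d$ more rows and call the whole matrix $Z$. Require the rows that do not belong to $Y$ to have Gram matrix
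$$\gamma I-\operatorname{diag}(\gamma_0I_{d_0},0).$$
This also has the form (3.2). All earlier rows are bounded, so for large $\gamma$ a square root supplies the new ones. Adding the Gram matrix of the rows of $Y$ gives (3.3).

All the square roots depend continuously on $z$. The constants $\gamma_0,\rho,\gamma_1,\gamma$ can be obtained from entrywise bounds, so they have polynomial bit length for rational input. ∎
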